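\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\bm{x}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cvx}{\mathrm{cvx}}

\begin{document}

\title{Optimality of Covering Number Bounds for Learning\\ Convex Classes with Worst-Case Lipschitz Losses}
\author{Claude}
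\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lei, Ding and Bi bounded local Rademacher complexities in terms of an empirical local complexity and a global covering number, and derived fast learning rates for Lipschitz losses under the condition $Pf^2\le BPf$. This paper shows that the rate given by the fixed point of their bound is optimal for every closed convex class of $[-1,1]$-valued functions. For all sample sizes and all $B\ge1$ it equals, up to absolute constants, the minimax excess risk of proper learning under the worst Lipschitz loss. If the loss must also be convex, the covering number can be dropped, and the worst minimax risk has the order of the offset Rademacher complexity of the class. For such classes with entropy of order $d\log^p(1/\epsilon)$, the two rates are $d\log^p(n/d)/n$ and $d\log^{p-1}(n/d)/n$ for large $n$.
\end{abstract}

\section{Introduction}

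A learning algorithm selects a prediction rule from a hypothesis class $\cH$ after seeing $n$ random examples. Generalization analysis asks which features of $\cH$ govern the error of the selected rule. An upper bound shows that a complexity measure is sufficient for this purpose. A lower bound is needed to tell whether the measure describes the learning problem or only the method of proof.

Koltchinskii and Panchenko \cite{KP}, Massart \cite{Mas} and Bartlett et al.\ \cite{BBM} obtained fast rates from local Rademacher complexities. The key assumption is that the excess losses satisfy a variance-expectation (Bernstein) condition $Pf^2\le BPf$. Mendelson \cite{Men02} estimated these complexities under several entropy conditions. Lei, Ding and Bi \cite{LDB} replaced the separate estimates by one inequality, which combines the Rademacher complexity of a small empirical ball with the covering number of the whole class. For example, if $\cH$ has uniform entropy at most $d\log^p(\gamma/\epsilon)$, they obtain the rate $d\log^pn/n$ for every Lipschitz loss satisfying the variance-expectation condition.

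However, global covering numbers are often wasteful. In least squares regression and in classification, sharp rates are expressed by local entropy \cite{YB,Men17,ZH} or by offset Rademacher complexities \cite{LRS}, and a $d$-dimensional convex class is learned under the square loss at the rate $d/n$. Lower bounds in terms of global entropy usually concern specially constructed classes, or classes whose global and local entropies have the same order \cite{YB,RST}. One may therefore expect that the covering number in \cite{LDB} can be localized, at least when $\cH$ is convex.

In this paper we show that it cannot. For every closed convex class of $[-1,1]$-valued functions, the fixed point of the bound in \cite{LDB} gives the minimax risk of proper learning under the worst Lipschitz loss, up to absolute constants. No assumption is made on the growth of the entropy. The reason is that an oscillating loss can give hypotheses at very different distances from the optimum almost the same excess risk, so that all scales of the class compete at once. We also determine what is gained when the loss is convex. The covering number then disappears, without any smoothness or strong convexity of the loss. For entropy of order $d\log^p(1/\epsilon)$ this saves exactly one logarithm. To our knowledge, neither characterization has appeared before.

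Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states the general bounds, and Section~\ref{sec:app} evaluates them under the entropy conditions of \cite{LDB}. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes. Standard tools are listed in the appendix.

\section{Statement of the problem}\label{sec:problem}

We begin with notation. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For points $x_1,\dots,x_n$ with empirical measure $P_n$, we identify a function $u$ with the vector of its values $u_i=u(x_i)$. With independent Rademacher variables $\sigma_i$, put
\[
\|u\|_n^2=P_nu^2,\qquad R_nu=\frac1n\sum_{i=1}^n\sigma_iu_i,\qquad R_nT=\sup_{u\in T}R_nu .
\]
All suprema are assumed to be measurable.

Let $\cH$ be a nonempty class of measurable functions $\cX\to[-1,1]$, and let $\widetilde\cH=\{h-h':h,h'\in\cH\}$. For $\bx\in\cX^m$ put $\cH_{\bx}=\{(h(x_1),\dots,h(x_m)):h\in\cH\}$. We call $\cH$ \emph{closed convex} if it is convex and every $\cH_{\bx}$ is closed. Closedness only serves to guarantee that minimizers exist. \emph{Unless stated otherwise, $\cH$ is closed convex, $n\ge1$ and $B\ge1$.}

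\begin{definition}[Uniform entropy]
Let $\mathcal N(\epsilon,\cH,L_2(Q))$ be the least number of closed $L_2(Q)$ balls of radius $\epsilon$, centered in $\cH$, that cover $\cH$. We put $H(\epsilon)=\sup_Q\log\mathcal N(\epsilon,\cH,L_2(Q))\in[0,\infty]$, where $Q$ ranges over all empirical measures.
\end{definition}

Note that $H(\epsilon)=0$ for $\epsilon\ge2$. A set is \emph{$\epsilon$-separated} if its distinct elements are at distance greater than $\epsilon$. A maximal $\epsilon$-separated subset is an $\epsilon$-cover, and a $2\epsilon$-separated subset is no larger than any $\epsilon$-cover.

\begin{definition}[Local and offset complexities \cite{LDB,LRS}]
For $\epsilon,A>0$ let
\begin{align*}
\omega_n(\epsilon)&=\sup_P\E R_n\{g\in\widetilde\cH:P_ng^2\le\epsilon^2\},\\
\cO_n(A)&=\sup_{\bx\in\cX^n}\ \sup_{h_0\in\cH}\ \E_\sigma\sup_{u\in\cH-h_0}\big[R_nu-\|u\|_n^2/A\big].
\end{align*}
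In the first line the $n$ points are drawn independently from $P$.
\end{definition}

Both functions are nonnegative and nondecreasing. Replacing $g$ by $g/\lambda$ and $u$ by $u/\lambda$ gives
\begin{equation}\label{eq:scaling}
\omega_n(\lambda\epsilon)\le\lambda\omega_n(\epsilon),\qquad \cO_n(\lambda A)\le\lambda\cO_n(A),\qquad\lambda\ge1 .
\end{equation}

A \emph{loss} is a measurable function $\ell:[-1,1]^2\to[0,\infty)$ which is $1$-Lipschitz in its first argument. It is \emph{convex} if it is convex in that argument. Let $\cP(\ell,B)$ be the set of distributions $P$ on $\cX\times[-1,1]$ for which some $h^*\in\cH$ satisfies
\begin{equation}\label{eq:bernstein}
Pf_h^2\le BPf_h\quad\text{for all }h\in\cH,\qquad f_h(x,y):=\ell(h(x),y)-\ell(h^*(x),y).
\end{equation}
Then $h^*$ minimizes the risk over $\cH$, and $Pf_h$ is the excess risk of $h$. These are the assumptions of \cite[Section 4]{LDB}, with the Lipschitz constant and the uniform bound normalized to one.

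\begin{definition}[Minimax risk]
A learning rule $\hat h$, possibly randomized, is \emph{proper} if its output lies in $\cH$. With the infimum taken over proper rules using $n$ examples, put
\[
\cM_n(\ell,B)=\inf_{\hat h}\sup_{P\in\cP(\ell,B)}\E\,Pf_{\hat h},\qquad
\cU_n(\ell,B)=\sup_{P\in\cP(\ell,B)}\E\sup_{h\in\cH}(Pf_h-2P_nf_h).
\]
Their suprema over all losses are $\cM_n^{\Lip}(B)$ and $\cU_n^{\Lip}(B)$. Their suprema over convex losses are $\cM_n^{\cvx}(B)$ and $\cU_n^{\cvx}(B)$.
\end{definition}

An empirical risk minimizer has $P_nf_{\hat h}\le0$, so its expected excess risk is at most $\cU_n(\ell,B)$. In particular $\cM_n(\ell,B)\le\cU_n(\ell,B)$.

Applied to $\cH$, the main result of \cite[Theorem 2]{LDB} gives, for every $\epsilon>0$,
\[
\E R_n\{h\in\cH:Ph^2\le r\}\le\psi_\epsilon(r):=2\omega_n(\epsilon)+\frac{8H(\epsilon/2)}n+\sqrt{\frac{2rH(\epsilon/2)}n}.
\]
The learning rate associated with such a bound is $r_\epsilon/B$, where $r_\epsilon$ is the largest solution of $B\psi_\epsilon(r)=r$ \cite{BBM}. Solving this quadratic equation and using Eq.~\eqref{eq:scaling}, we find that $\inf_\epsilon r_\epsilon/B$ has the order of
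\begin{equation}\label{eq:Lambda}
\Lambda_n(B):=\inf_{\epsilon>0}\Big[\omega_n(\epsilon)+\frac{BH(\epsilon)}n\Big].
\end{equation}
Our question is how far $\Lambda_n(B)$ is from the minimax risk of the given class.

\section{Estimating minimax risks}\label{sec:main}

We first treat general Lipschitz losses, where the lower bound is the difficult part. We then turn to convex losses, where the upper bound is.

\subsection{Bounds for Lipschitz losses}

Functions in an $L_2$ packing may differ only on sets of small measure, which is too weak for our construction. We therefore replace covering numbers by volumes. Put
\[
V(\epsilon)=\sup_{m\ge0}\ \sup_{\bx\in\cX^m}\log\frac{\vol_m(\cH_{\bx})}{\epsilon^m},
\]
where the term $m=0$ equals $0$.

\begin{lemma}\label{lem:volume}
For every $\epsilon>0$ and every empirical measure $Q$, a subset of $\cH$ that is $100\epsilon$-separated in $L_4(Q)$ has at most $e^{10V(\epsilon)}$ elements. Moreover,
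\[
H(100\epsilon)\le10V(\epsilon)\le10H(\epsilon/5).
\]
\end{lemma}

The proof adapts the separating trees of Mendelson and Vershynin \cite{MV} and Rudelson and Vershynin \cite{RV}, with fourth powers of volumes in place of their counts of shattered configurations. From a set $\cH_{\bx}$ of large volume we construct a marginal distribution and a trigonometric loss, which give the following lower bound.

\begin{theorem}\label{thm:entropy}
For every $\epsilon>0$ there is a loss $\ell$, $1$-Lipschitz in both arguments, with the following property. For every learning rule $\hat h$ that outputs a function $\cX\to[-1,1]$, proper or not, there is $P\in\cP(\ell,B)$ such that, with probability at least $1/2$,
\[
Pf_{\hat h}\ge c\min\Big\{\frac{\epsilon^2}B,\frac{BH(\epsilon)}n\Big\}.
\]
\end{theorem}

The other ingredient is a lower bound for the square loss. Liang et al.\ \cite{LRS} bounded the minimax risk from below by a difference of two offset complexities. We need a variant of their argument in which the subtracted term is absorbed.

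\begin{lemma}\label{lem:square}
There is a rescaled square loss $\ell$, depending only on $B$, with $\cM_n(\ell,B)\ge c\,\cO_n(B)$.
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
For every closed convex class $\cH$ of $[-1,1]$-valued functions, every $n\ge1$ and every $B\ge1$,
\[
\cM_n^{\Lip}(B)\asymp\cU_n^{\Lip}(B)\asymp\inf_{\epsilon>0}\Big[\omega_n(\epsilon)+\frac{BH(\epsilon)}n\Big].
\]
\end{theorem}

\begin{remark}
Thus there is no closed convex class on which a sharper analysis, or another proper algorithm, improves on $\Lambda_n(B)$ by more than a constant for all Lipschitz losses. The worst loss may depend on $\cH$, $n$ and $B$, and the theorem gives no lower bound for a prescribed loss.

The closest result we know is due to Mourtada \cite{Mou}. He characterized the minimax regret of Gaussian sequential probability assignment by a functional of the same form as Eq.~\eqref{eq:Lambda}, and showed that this regret does not increase under Euclidean contractions. That result concerns a cumulative logarithmic loss. Here the criterion is the excess risk of a single predictor, and the loss acts on one value $h(x)$ at a time.
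\end{remark}

\begin{remark}\label{rem:threshold}
Convexity of the class cannot be omitted. For the thresholds $\{1_{[0,\theta]}:0\le\theta\le1\}$ on $[0,1]$ one has $\cU_n^{\Lip}(1)\le64/n$, whereas $\Lambda_n(1)\ge c\log n/n$. This is verified in Section~\ref{sec:proof-lip}.
\end{remark}

\subsection{Bounds for convex losses}

The contraction property does not respect localization, since a small excess loss need not come from a hypothesis close to $h^*$. For a convex class we can restore it in two cases: linear maps and nonnegative maps.

\begin{lemma}\label{lem:two}
Fix $\bx\in\cX^n$.
\begin{enumerate}[(a)]
\item For all $h_0\in\cH$ and $s_1,\dots,s_n\in[-1,1]$,
\[
\E_\sigma\sup_{u\in\cH-h_0}\frac1n\sum_{i=1}^n\Big(\sigma_is_iu_i-\frac{s_i^2u_i^2}B\Big)\lesssim\cO_n(B)+\frac Bn .
\]
\item For all $1$-Lipschitz functions $\phi_1,\dots,\phi_n:[-1,1]\to[0,2]$,
\[
\E_\sigma\sup_{t\in\cH_{\bx}}\frac1n\sum_{i=1}^n\Big(\sigma_i-\frac17\Big)\phi_i(t_i)\lesssim\cO_n(1)+\frac1n .
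\]
\end{enumerate}
\end{lemma}

A convex excess loss is the sum of a linear term and a nonnegative Bregman divergence. Carmon et al.\ \cite{CLY} used this decomposition in stochastic convex optimization. Together with Lemma~\ref{lem:two} it yields the second characterization.

\begin{theorem}\label{thm:convex}
For every closed convex class $\cH$ of $[-1,1]$-valued functions, every $n\ge1$ and every $B\ge1$,
\[
\cM_n^{\cvx}(B)\asymp\cU_n^{\cvx}(B)\asymp\cO_n(B).
\]
\end{theorem}

\begin{remark}
Bounds for convex Lipschitz losses in terms of a local complexity of $\cH$ are known under the condition $P(h-h^*)^2\le BPf_h$ and local versions of it \cite{CLL}. Condition \eqref{eq:bernstein} gives no control of $h-h^*$, and general bounds under it, such as those in \cite{LDB,GM}, involve global entropy. For exp-concave losses on convex subsets of $\R^d$, the rate $d/n$ without a logarithm is known \cite{PZ}. Theorem~\ref{thm:convex} requires neither finite dimension nor curvature of the loss. It applies to the hinge and absolute losses whenever Eq.~\eqref{eq:bernstein} holds.
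\end{remark}

\section{Applications to generalization analysis}\label{sec:app}

We now compare the two rates, first in general and then under the entropy conditions of \cite[Theorems 4 and 5]{LDB}.

\begin{corollary}\label{cor:gap}
If the closed convex class $\cH$ has more than one element, then
\[
\cO_n(B)\lesssim\Lambda_n(B)\lesssim\cO_n(B)\log\Big(e+\frac1{B\cO_n(B)}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:polylog}
Let $\cH$ be closed convex, let $p,d\ge1$ and $n\ge ed$, and suppose that $H(\epsilon)\le d\log^p(\gamma/\epsilon)$ for $0<\epsilon\le\gamma$. Then
\[
\cU_n^{\cvx}(B)\le C(B,p,\gamma)\frac{d\log^{p-1}(n/d)}n .
\]
Suppose also that $H(\epsilon)\ge\beta d\log^p(1/\epsilon)$ for $0<\epsilon\le\epsilon_0<1$, where $\beta>0$, and that $n\ge d\epsilon_0^{-4}$. Then, with constants depending only on $B,p,\gamma,\beta$,
\[
\cM_n^{\Lip}(B)\asymp\frac{d\log^p(n/d)}n,\qquad\cM_n^{\cvx}(B)\asymp\frac{d\log^{p-1}(n/d)}n .
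\]
\end{corollary}

\begin{remark}
We compare this with the rate $d\log^pn/n$ of \cite[Theorem 4]{LDB}.
\begin{enumerate}[(1)]
\item Under the assumptions made there, the exponent $p$ cannot be lowered for any closed convex class whose entropy has the stated order. For convex losses it can be lowered to $p-1$, and no further.
\item A closed convex class of affine dimension $d\ge1$ satisfies both entropy conditions with $p=1$, $\gamma=6$, $\beta=1/2$ and some $\epsilon_0$, by volume comparison. Its two rates are $d\log(n/d)/n$ and $d/n$ for large $n$. Hence the logarithm in Corollary~\ref{cor:gap} is needed.
\item A convex class with two elements contains a segment, so $H(\epsilon)\ge\log(1/\epsilon)-O(1)$. The range $p<1$ of \cite{LDB} therefore contains no nontrivial convex class, and it is not treated here.
\end{enumerate}
\end{remark}

\begin{corollary}\label{cor:poly}
Let $\cH$ be closed convex and $0<p<2$. Suppose that $H(\epsilon)$ lies between two positive multiples of $\epsilon^{-p}\log^2(2/\epsilon)$ for small $\epsilon$. Then for large $n$, with constants depending on $\cH$ and $B$,
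\[
\cM_n^{\Lip}(B)\asymp\cM_n^{\cvx}(B)\asymp n^{-\frac2{p+2}}(\log n)^{\frac4{p+2}}.
\]
\end{corollary}

\begin{remark}
This is the classical balance $H(\epsilon)\asymp n\epsilon^2$ \cite{YB}, and here convexity of the loss gains nothing. It is also the order obtained in the proof of \cite[Theorem 5]{LDB}, whose statement prints the exponent $p/(p+2)$ in place of $2/(p+2)$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs on volumes and covering numbers}

\begin{lemma}\label{lem:split}
Let $\xi$ be a nonconstant random variable with finitely many values, and let $\xi'$ be an independent copy. There are $s<t$ such that
\[
(t-s)^4\Big(\sqrt{\Pr\{\xi\le s\}}+\sqrt{\Pr\{\xi\ge t\}}-1\Big)\ge40^{-4}\,\E(\xi-\xi')^4 .
\]
In particular both probabilities are positive.
\end{lemma}

\begin{proof}
After a translation and a reflection, $0$ is a median of $\xi$ and $\E\xi_+^4\ge\frac12\E\xi^4\ge\frac1{32}\E(\xi-\xi')^4$. For $t>0$ let $G(t)=\Pr\{\xi>t\}\le1/2$, and put $\Theta=\sup_{t>0}t^4\sqrt{G(t)}\in(0,\infty)$. Then
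\[
\E\xi_+^4=\int_0^\infty G(v^{1/4})\,dv\le\int_0^\infty\min\{1,\Theta^2/v^2\}\,dv=2\Theta ,
\]
so $\Theta\ge\E(\xi-\xi')^4/64$. Choose $t$ with $t^4\sqrt{G(t)}\ge0.9\,\Theta$ and let $s=0.9\,t$. Since $G(s)\le1/2$,
\[
1-\sqrt{1-G(s)}\le0.6\,G(s)\le0.6\sqrt{G(s)/2}\le0.65\,\Theta/t^4 .
\]
The left side of the claim is thus at least $10^{-4}\Theta/4$, which suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
For a finite nonempty $S\subseteq\cH$ and $\bx\in\cX^m$, let $v_S(\bx)$ be the volume of $(\operatorname{conv}S)_{\bx}$, with $v_S=1$ for $m=0$. Define
\[
\Psi(S)=\sum_{m\ge0}(2\epsilon)^{-4m}\int v_S^4\,dQ^m .
\]
The sum is finite because $v_S=0$ for $m\ge|S|$. Since $\operatorname{conv}S\subseteq\cH$, we have $\Psi(S)\le\frac{16}{15}e^{4V(\epsilon)}$.

We show by induction on $|S|$ that $\Psi(S)\ge|S|^{1/2}$ whenever $S$ is $100\epsilon$-separated in $L_4(Q)$. This is clear for $|S|=1$. Let $|S|\ge2$ and suppose that $\Psi(S)<|S|^{1/2}$. Let $h,h'$ be independent and uniform on $S$, and put $\chi(x)=\E(h(x)-h'(x))^4$. By separation, $Q\chi\ge(100\epsilon)^4/2$.

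Fix $x$ with $\chi(x)>0$ and apply Lemma~\ref{lem:split} to $h(x)$. It gives nonempty proper subsets $S^-=\{h\in S:h(x)\le s\}$ and $S^+=\{h\in S:h(x)\ge t\}$. For $\bx\in\cX^m$ write $v=v_S(\bx)$ and $v_\pm=v_{S^\pm}(\bx)$. The intersection of $(\operatorname{conv}S^+)_{\bx}$ and $(\operatorname{conv}S^-)_{\bx}$ has volume at least $(v_++v_--v)_+$. By convexity, its product with $[s,t]$ lies in $(\operatorname{conv}S)_{(\bx,x)}$. Hence
\[
v_S(\bx,x)^4\ge(t-s)^4(v_++v_--v)_+^4\ge(t-s)^4(v_+^4+v_-^4-v^4).
\]
The last step uses $0\le v_\pm\le v$ and the convexity of the fourth power. We integrate in $\bx$, sum over $m$, and apply the induction hypothesis to $S^\pm$:
\[
\sum_{m\ge0}(2\epsilon)^{-4m}\int v_S(\bx,x)^4\,dQ^m(\bx)\ge(t-s)^4\big[\Psi(S^+)+\Psi(S^-)-\Psi(S)\big]\ge\frac{|S|^{1/2}\chi(x)}{40^4}.
\]
The inequality between the outer terms also holds if $\chi(x)=0$. Integrating it in $x$ gives
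\[
(2\epsilon)^4(\Psi(S)-1)\ge\tfrac12(2.5\epsilon)^4|S|^{1/2}>(2\epsilon)^4|S|^{1/2},
\]
a contradiction. This completes the induction.

It follows that $\log|S|\le8V(\epsilon)+2\log\frac{16}{15}$. For $|S|\ge2$ the last term is at most $\frac15\log|S|$, so $\log|S|\le10V(\epsilon)$ in all cases. As the $L_4$ norm dominates the $L_2$ norm, $H(100\epsilon)\le10V(\epsilon)$.

Finally, $\cH_{\bx}\subseteq\R^m$ is covered by at most $e^{H(\epsilon/5)}$ Euclidean balls of radius $\sqrt m\,\epsilon/5$. Each has volume at most $(\sqrt{2\pi e}\,\epsilon/5)^m\le\epsilon^m$. Thus $V(\epsilon)\le H(\epsilon/5)$.
\end{proof}

The next lemma chooses the marginal distribution for the lower bound.

\begin{lemma}\label{lem:smallball}
Let $m\ge1$, $\eta>0$ and $W\ge0$. Let $T$ be uniform on a compact convex set $K\subseteq\R^m$ with $\vol_m(K)\ge(512\eta)^me^W$. There is a probability vector $(q_1,\dots,q_m)$ such that, for all $z\in\R^m$,
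\[
\Pr\Big\{\sum_{i:|T_i-z_i|\le\eta}q_i\ge\frac12\Big\}\le\frac14e^{-W/2}.
\]
\end{lemma}

\begin{proof}
Let $\Ent$ denote differential entropy. For nonempty $I\subseteq\{1,\dots,m\}$, the vector $T_I=(T_i)_{i\in I}$ has a bounded, compactly supported, log-concave density $\varrho$ \cite{Pre}. By log-concavity and Jensen's inequality, for every $s$,
\[
2^{|I|}=\int\varrho\Big(\frac{s+t}2\Big)dt\ge\sqrt{\varrho(s)}\int\sqrt{\varrho(t)}\,dt\ge\sqrt{\varrho(s)}\,e^{\Ent(T_I)/2}.
\]
So $\varrho\le4^{|I|}e^{-\Ent(T_I)}$, a weak form of an inequality in \cite{BM}.

Put $w_i=\Ent(T_i\mid T_1,\dots,T_{i-1})-\log(8\eta)$. Conditioning reduces entropy, so the chain rule gives $\Ent(T_I)\ge\sum_{i\in I}(w_i+\log(8\eta))$. Therefore
\begin{equation}\label{eq:box}
\Pr\{|T_i-z_i|\le\eta\text{ for all }i\in I\}\le\exp\Big(-\sum_{i\in I}w_i\Big).
\end{equation}
The chain rule also gives
\[
w:=\sum_i(w_i)_+\ge\log\vol_m(K)-m\log(8\eta)\ge W+m\log64 .
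\]
Let $q_i=(w_i)_+/w$. The event in the lemma implies the event in Eq.~\eqref{eq:box} for some $I\subseteq\{i:w_i>0\}$ with $\sum_{i\in I}w_i\ge w/2$. Its probability is thus at most $2^me^{-w/2}\le4^{-m}e^{-W/2}$.
\end{proof}

\subsection{Proofs on Lipschitz losses}\label{sec:proof-lip}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
If $H(\epsilon)=0$, take $\ell=0$. Otherwise $\epsilon<2$. Put
\[
\eta=\frac\epsilon{51200},\quad W=\min\Big\{\frac{H(\epsilon)}{20},n\Big\},\quad J=\Big\lceil\frac{2\pi}\eta\Big\rceil,\quad\kappa=\min\Big\{\frac1{BJ},\sqrt{\frac Wn}\Big\},\quad a=\frac{\kappa B}4 .
\]
By Lemma~\ref{lem:volume}, $V(512\eta)>W>0$. So there are $m\ge1$ and $\bx\in\cX^m$ such that $K=\cH_{\bx}$ satisfies the assumption of Lemma~\ref{lem:smallball}. The points $x_i$ are distinct, as $K$ has positive volume. Let $q$ be the vector given by that lemma.

\emph{The loss.} Let $\nu$ be the uniform distribution on the $4J$ labels $(j,\theta)$, where $1\le j\le J$ and $\theta\in\{0,\pi/2,\pi,3\pi/2\}$. Define
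\[
\ell(t,(j,\theta))=a\big(1-\cos(jt-\theta)\big).
\]
As with random Fourier features \cite{RR}, averaging over frequencies will produce a distance that saturates. Since $a\le1/(4J)$, this function is $1$-Lipschitz in $t$ and takes values in $[0,1/(2J)]$. We identify the labels with $4J$ equally spaced points from $-1$ to $1$ and interpolate linearly. The result is a loss that is $1$-Lipschitz in both arguments.

\emph{The distributions.} For $u\in K$ define $P^u$ as follows: $X=x_i$ with probability $q_i$, and given $X=x_i$ the label has density $1+\kappa\cos(ju_i-\theta)$ with respect to $\nu$. Let $h^*\in\cH$ take the values $u$ on $\bx$, and put $\Gamma(s)=J^{-1}\sum_{j=1}^J(1-\cos js)$. The average over $\theta$ of $\cos(\alpha-\theta)$ is $0$, and that of $\cos(\alpha-\theta)\cos(\alpha'-\theta)$ is $\frac12\cos(\alpha-\alpha')$. Since the density is at most $2$, every $g:\cX\to[-1,1]$ satisfies
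\[
P^uf_g=\frac{a\kappa}2\sum_iq_i\Gamma(g(x_i)-u_i),\qquad P^uf_g^2\le2a^2\sum_iq_i\Gamma(g(x_i)-u_i)=BP^uf_g .
\]
Thus $P^u\in\cP(\ell,B)$. For $\eta<|s|\le2$ we have $|\sum_{j=1}^J\cos js|\le1/|\sin(s/2)|\le\pi/|s|\le J/2$, so $\Gamma(s)\ge1/2$. Consequently
\begin{equation}\label{eq:excess}
P^uf_g\ge\frac{a\kappa}4\sum_{i:|g(x_i)-u_i|>\eta}q_i .
\end{equation}

\emph{Change of measure.} Draw $T$ uniformly from $K$, and then draw the sample from $P^T$. Let $G$ be the event that the indices with $|\hat h(x_i)-T_i|\le\eta$ have total $q$-mass at least $1/2$. Let $\E_0$ refer to the experiment in which the sample is drawn instead from $q\otimes\nu$, independently of $T$. Lemma~\ref{lem:smallball} gives $\E_01_G\le\frac14e^{-W/2}$. The likelihood ratio $L$ of the two experiments satisfies $\E_0L^2=(1+\kappa^2/2)^n\le e^{W/2}$. By the Cauchy--Schwarz inequality, $\Pr(G)=\E_0[L1_G]\le1/2$.

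Hence, by Eq.~\eqref{eq:excess}, there is $u\in K$ for which $P^uf_{\hat h}\ge a\kappa/8=B\kappa^2/32$ with probability at least $1/2$. Since $J\asymp1/\epsilon$, we have $B\kappa^2\asymp\min\{\epsilon^2/B,BH(\epsilon)/n\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Put $B'=48B$, $\mu=1/256$, $A=B'/\mu$ and $\ell_0(t,y)=(t-Ay)^2/A$. This function is $4$-Lipschitz in $t$. For a finitely supported $P$ a risk minimizer $h^*$ exists, and convexity of $\cH$ gives $Pf_h\ge P(h-h^*)^2/A\ge Pf_h^2/(16A)$ for $\ell_0$. Hence $\ell=\frac B{16A}\ell_0$ is a convex loss, and $\cP(\ell,B)$ contains every finitely supported $P$. As $B/(16A)$ is an absolute constant, it suffices to prove the bound for $\ell_0$ over such $P$.

Choose $\bx\in\cX^n$ and $h_0$ attaining at least half of $\cO_n(B')$. Below, $u$ ranges over $\cH-h_0$. Draw $\tau$ uniformly from $\{\pm1\}^n$. To generate an example, draw a uniform index $I\in\{1,\dots,n\}$ and a sign $\xi$ with mean $\mu\tau_I$, and set $X=x_I$ and $Y=h_0(x_I)/A+\xi/2$. The risk of $h_0$ minus that of $h_0+u$ is
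\[
\frac\mu n\sum_{i=1}^n\big(\tau_iu_i-u_i^2/B'\big).
\]
Call this the gain of $u$. The largest gain has expectation at least $\mu\cO_n(B')/2$. We show that a proper rule has expected gain at most $\mu\cO_n(B')/4$, even if it observes the pairs $(I,\xi)$.

Let $N_i$ be the number of examples with index $i$, and $S_i$ the sum of their signs. The posterior mean of $\tau_i$ is $m_i=\tanh(S_i\operatorname{artanh}\mu)$. Given the indices, the $m_i$ are independent and symmetric, and $|m_i|\le\min\{1,\mu N_i\}\le\sqrt{\mu N_i}$. By Lemma~\ref{lem:contraction} we may replace $m_i$ first by $\sigma_i\sqrt{\mu N_i}$, and then by $2\sqrt\mu$ times a sum of $N_i$ independent signs. The expected gain divided by $\mu$ is therefore at most
\begin{align*}
\E\sup_u\frac1n\sum_i\Big(m_iu_i-\frac{u_i^2}{B'}\Big)&\le\E\sup_u\Big[\frac18R_nu-\frac{Pu^2}{B'}\Big]\\
&\le\E\sup_u\Big[\frac18R_nu-\frac{P_nu^2}{2B'}\Big]+\frac1{2B'}\E\sup_u(P_nu^2-2Pu^2).
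\end{align*}
Here $R_n$ and $P_n$ refer to the drawn sample, and $P$ to the law of $X$. The first term is at most $\cO_n(B')/8$. For the second, write $P_n-2P=\frac32(P_n-P)-\frac12(P_n+P)$. Lemmas~\ref{lem:symm} and~\ref{lem:contraction} give
\[
\E\sup_u(P_nu^2-2Pu^2)\le3\,\E\sup_u\big[R_n(u^2)-P_nu^2/3\big]\le12\,\cO_n(12).
\]
As $B'\ge48$, the second term is also at most $\cO_n(B')/8$. The excess risk averaged over $\tau$ is thus at least $\mu\cO_n(B')/4\ge\mu\cO_n(B)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} For $\bx\in\cX^n$ put
\[
w_{\bx}(\epsilon)=\sup_{h_0\in\cH}\E_\sigma R_n\{u\in\cH-h_0:\|u\|_n\le\epsilon\}.
\]
By the definition of $\cO_n$,
\begin{equation}\label{eq:ball}
w_{\bx}(\epsilon)\le\cO_n(A)+\epsilon^2/A\qquad\text{for all }A>0.
\end{equation}
Let $\phi_1,\dots,\phi_n$ be $1$-Lipschitz. Cover $\cH_{\bx}$ by at most $e^{H(\epsilon)}$ balls of radius $\epsilon$. By Lemma~\ref{lem:contraction}, the image of each piece under $t\mapsto(\phi_i(t_i))_i$ has Rademacher complexity at most $w_{\bx}(\epsilon)$. So Eq.~\eqref{eq:union1} gives, for all $A>0$,
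\begin{equation}\label{eq:onescale}
\E_\sigma\sup_{t\in\cH_{\bx}}\frac1n\sum_i\Big(\sigma_i\phi_i(t_i)-\frac{\phi_i(t_i)^2}A\Big)\le w_{\bx}(\epsilon)+\frac{4AH(\epsilon)}n .
\end{equation}
If $P\in\cP(\ell,B)$, then $Pf_h-2P_nf_h\le2(P-P_n)f_h-Pf_h^2/B$. By Eqs.~\eqref{eq:symm2} and \eqref{eq:onescale},
\begin{equation}\label{eq:upper}
\E\sup_h(Pf_h-2P_nf_h)\le8\,\E\sup_h\Big[R_nf_h-\frac{P_nf_h^2}{8B}\Big]\le8\,\E w_{\bm X}(\epsilon)+\frac{256BH(\epsilon)}n ,
\end{equation}
where $\bm X=(X_1,\dots,X_n)$. Since $\E w_{\bm X}(\epsilon)\le\omega_n(\epsilon)$, we get $\cU_n^{\Lip}(B)\le256\Lambda_n(B)$. This part does not use convexity.

\emph{Lower bound.} Put
\[
\rho=\max\Big\{\cO_n(B),\ \sup_{\epsilon>0}\min\Big\{\frac{\epsilon^2}B,\frac{BH(\epsilon)}n\Big\}\Big\}<\infty .
\]
Theorem~\ref{thm:entropy} and Lemma~\ref{lem:square} give $\rho\lesssim\cM_n^{\Lip}(B)$. It remains to prove
\begin{equation}\label{eq:rho}
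\Lambda_n(B)\le30\rho .
\end{equation}
Take $\rho'>\rho$ and $\epsilon=\sqrt{B\rho'}$. Then $BH(\epsilon)/n\le\rho'$, and hence $\epsilon\sqrt{H(\epsilon)/n}\le\rho'$. Fix a sample, and let $\pi h$ be a point nearest to $h$ in a minimal $\epsilon$-cover. For $\|h-h'\|_n\le\epsilon$ write
\[
h-h'=(h-\pi h)+(\pi h-\pi h')-(h'-\pi h').
\]
By Eqs.~\eqref{eq:ball} and \eqref{eq:union2}, each outer term contributes at most $\cO_n(B)+\epsilon^2/B+4\epsilon\sqrt{H(\epsilon)/n}\le6\rho'$ to the Rademacher complexity. The middle term takes at most $e^{2H(\epsilon)}$ values, of norm at most $3\epsilon$, so it contributes at most $17\rho'$. Thus $\omega_n(\epsilon)\le29\rho'$, and Eq.~\eqref{eq:rho} follows as $\rho'\downarrow\rho$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:threshold}]
Order the sample points on each side of the optimal threshold by their distance from it. Then $n(R_nf_h-P_nf_h^2/8)$ is a partial sum $\sum_{i\le j}(\sigma_ic_i-c_i^2/8)$ along one of the two sides, where the $c_i$ do not depend on $h$. The exponential of one quarter of this sum is a supermartingale. So the maximum on each side exceeds $v>0$ with probability at most $e^{-v/4}$, and has mean at most $4$. The first inequality in Eq.~\eqref{eq:upper} gives $\cU_n^{\Lip}(1)\le64/n$.

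For large $n$ and $\epsilon\le n^{-1/4}$ we have $H(\epsilon)\ge c\log n$. For $\epsilon>n^{-1/4}$, take $P$ uniform and a block of $\lfloor\sqrt n\rfloor$ consecutive sample points. Its indicator, with either sign, shows that $\omega_n(\epsilon)\ge cn^{-3/4}$. Hence $\Lambda_n(1)\ge c\log n/n$ for large $n$. The remaining $n$ are covered by adjusting $c$, since $\Lambda_n(1)>0$.
\end{proof}

\subsection{Proofs on convex losses}

Put $k_B=1+n\cO_n(B)/B$. A familiar use of Sudakov minoration shows that $k_B$ bounds the local entropy of $\cH$. We need this for all measures at once.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0\ge1$ such that the following holds with $\epsilon_B=C_0B\sqrt{k_B/n}$. Let $Q$ be a finitely supported measure of mass at most $1$, and let $\delta\ge\epsilon_B$. In $L_2(Q)$, a $\delta$-separated subset of $\cH$ of diameter at most $4\delta$ has at most $e^{C_0k_B}$ elements. In particular,
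\begin{equation}\label{eq:doubling}
H(\delta)\le H(2\delta)+C_0k_B\qquad\text{for }\delta\ge\epsilon_B .
\end{equation}
\end{lemma}

\begin{proof}
Write $k=k_B$, and suppose that $h_1,\dots,h_M$ form such a set with $M=\lceil e^{C_0k}\rceil\le e^{2C_0k}$. Normalizing $Q$ only increases $\delta$, so we may take $Q$ to be a probability measure. Shrinking the set towards $h_1$, we may take $\delta=\epsilon_B$.

Draw $n$ points from $Q$. For a difference $g=h_j-h_{j'}$ we have $0\le g^2\le4$. By the Chernoff bounds, $\frac12Qg^2\le P_ng^2\le2Qg^2$ fails with probability at most $2e^{-n\delta^2/32}\le2e^{-C_0^2k/32}$. If $C_0>128$, there is therefore a sample on which all differences satisfy $\delta^2/2\le\|g\|_n^2\le32\delta^2$. On this sample, Lemma~\ref{lem:sudakov} gives
\[
\E_\sigma\max_jR_n(h_j-h_1)\ge c\delta\sqrt{C_0k/n}.
\]
The functions $(h_j-h_1)/C_0$ lie in $\cH-h_1$, so $\cO_n(B)\ge(c\sqrt{C_0}-32)Bk/n$. For large $C_0$ this contradicts the definition of $k$. Eq.~\eqref{eq:doubling} follows by taking a maximal $\delta$-separated set in each ball of a $2\delta$-cover.
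\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}(a)]
We first check that, for nonempty $I\subseteq\{1,\dots,n\}$ and $h_1\in\cH$,
\begin{equation}\label{eq:sub}
\E_\sigma\sup_{u\in\cH-h_1}\frac1n\sum_{i\in I}\big(\sigma_iu_i-u_i^2/B\big)\le8\,\cO_n(B).
\end{equation}
Let $r=\lfloor n/|I|\rfloor$, and repeat each $x_i$, $i\in I$, either $r$ or $r+1$ times to obtain $n$ points. By Lemma~\ref{lem:contraction},
\[
n\cO_n(B)\ge\E_\sigma\sup_u\sum_{i\in I}\Big(\frac{\sqrt r}2\sigma_iu_i-\frac{2ru_i^2}B\Big).
\]
Replacing $u$ by $u/(4\sqrt r)$ gives Eq.~\eqref{eq:sub}.

By symmetry we may assume $s_i\ge0$. Put $k=k_B$ and $\epsilon=\epsilon_B$. We chain at the fixed radius $\epsilon$ through the changing seminorms
\[
\|u\|_{(l)}^2=\frac1n\sum_i\min\{1,2^ls_i\}^2u_i^2,\qquad l\ge0 .
\]
Let $T=\{u\in(\cH-h_0)_{\bx}:\|u\|_{(0)}\le\epsilon\}$. Since $\|u\|_{(l+1)}\le2\|u\|_{(l)}$, Lemma~\ref{lem:local} splits each subset of $T$ of $(l)$-diameter at most $2\epsilon$ into at most $e^{C_0k}$ sets of $(l+1)$-diameter at most $2\epsilon$. This gives nested partitions of $T$, the $l$-th having at most $e^{C_0kl}$ cells of $(l)$-diameter at most $2\epsilon$. Let $\pi_lu$ be a fixed point in the cell of $u$ at level $l$, with $\pi_0u=0$. Put $I_l=\{i:2^{-l-1}<s_i\le2^{-l}\}$. Telescoping in each coordinate gives
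\[
\frac1n\sum_i\sigma_is_iu_i=\sum_{l\ge1}\frac1n\sum_{i:s_i\le2^{-l}}\sigma_is_i(\pi_lu-\pi_{l-1}u)_i+\sum_{l\ge0}\frac1n\sum_{i\in I_l}\sigma_is_i(u-\pi_lu)_i .
\]

In the first sum, the $l$-th term involves at most $e^{C_0kl}$ coefficient vectors. Their $\|\cdot\|_n$ norms are at most $2^{1-l}\|\pi_lu-\pi_{l-1}u\|_{(l-1)}\le2^{2-l}\epsilon$. By Eq.~\eqref{eq:union2}, its expected supremum is at most $2^{4-l}\epsilon\sqrt{C_0kl/n}$.

In the second sum, Lemma~\ref{lem:contraction} replaces $s_i$ by $2^{-l}$ in the $l$-th term. Also $n^{-1}\sum_{i\in I_l}(u-\pi_lu)_i^2\le16\epsilon^2$. Apply Eq.~\eqref{eq:sub} within each cell and Eq.~\eqref{eq:union2} across cells. The expected supremum of this term is at most
\[
2^{-l}\Big(8\,\cO_n(B)+16\epsilon^2/B+16\epsilon\sqrt{C_0kl/n}\Big).
\]

Summing over $l$ gives $\E_\sigma\sup_{u\in T}n^{-1}\sum_i\sigma_is_iu_i\lesssim Bk/n$. Now apply Lemma~\ref{lem:offset} to the set $\{(s_iu_i)_i:u\in\cH-h_0\}$. It bounds the left side of (a) by $CBk/n=C(\cO_n(B)+B/n)$.
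\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}(b)]
Put $k=k_1$, $\epsilon=\epsilon_1$ and $a_*=500C_0(k/n)^{1/4}$. We must bound the left side by $Ck/n$. Let $L$ be the largest integer with $2^{-L-9}\ge a_*$. If $L<1$, then $k/n\ge c$ and the claim is trivial. So assume $L\ge1$. Then $m:=\lceil k\rceil\le n$ and $\epsilon\asymp4^{-L}$. Iterating Eq.~\eqref{eq:doubling} gives $H(\epsilon)\lesssim kL$.

\emph{Covers in a stronger norm.} Let $\|v\|_*$ be the average of the $m$ largest numbers among $|v_1|,\dots,|v_n|$. This is a norm in which $\cH_{\bx}$ has diameter at most $2$, and $\|v\|_*\le(n/k)^{1/4}\|v\|_{L_4(P_n)}$. Let $M(a)$ be the largest size of an $a$-separated subset of $\cH_{\bx}$ in this norm. An $a_*$-separated set is $500\epsilon$-separated in $L_4(P_n)$, so Lemma~\ref{lem:volume} gives
\[
\log M(a_*)\le10V(5\epsilon)\le10H(\epsilon)\lesssim kL .
\]
Lemma~\ref{lem:selfsim} gives $M(a)^r\le M((a/8)^r)$. Taking $a=2^{-l-6}$ and $r=\lfloor(L+9)/(l+9)\rfloor$, we obtain $\log M(2^{-l-6})\lesssim kl$ for $1\le l\le L$. Put $b_l=2^{1-l}$. There are thus maps $\pi_l:\cH_{\bx}\to\cH_{\bx}$, each taking at most $e^{Ckl}$ values, with $\|t-\pi_lt\|_*\le2^{-7}b_l$.

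\emph{Decomposition into layers.} Write
\[
\phi_i=\phi_{i,0}+\sum_{l=1}^L\phi_{i,l},\qquad\phi_{i,0}=\min\{\phi_i,b_L\},\qquad\phi_{i,l}=\min\{(\phi_i-b_l)_+,b_l\}.
\]
All these functions are nonnegative and $1$-Lipschitz. Fix $t$ and $l\ge1$. The $m$ largest coordinates of $|t-\pi_lt|$ sum to at most $2^{-7}b_lm$, and every other coordinate is at most $2^{-7}b_l$. On these other coordinates, $\phi_{i,l}$ vanishes at both $t_i$ and $(\pi_lt)_i$ unless $\phi_i(t_i)>b_l/2$. Since $\sum_lb_l1\{v>b_l/2\}\le4v$ for $v\ge0$, we get
\[
\sum_{l=1}^L\sum_i\big|\phi_{i,l}(t_i)-\phi_{i,l}((\pi_lt)_i)\big|\le\frac1{32}\sum_i\phi_i(t_i)+\frac m{64}.
\]
As $|\sigma_i-\frac1{14}|\le2$ and $\frac1{16}<\frac1{14}$, it follows that
\[
\sum_i\Big(\sigma_i-\frac17\Big)\phi_i(t_i)\le m+\sum_i\Big(\sigma_i-\frac1{14}\Big)\phi_{i,0}(t_i)+\sum_{l=1}^L\sum_i\Big(\sigma_i-\frac1{14}\Big)\phi_{i,l}((\pi_lt)_i).
\]

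For $0\le v\le b$ we have $v/14\ge v^2/(14b)$. By Eq.~\eqref{eq:union1} for singletons, layer $l\ge1$ therefore has expected supremum at most $Cb_lkl$. These bounds sum to at most $Ck$. By Eqs.~\eqref{eq:onescale} and \eqref{eq:ball}, layer $0$ has expected supremum at most
\[
n\cO_n(1)+n\epsilon^2+56\,b_LH(\epsilon)\lesssim k+2^{-L}Lk\lesssim k .
\]
Dividing by $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
In view of Lemma~\ref{lem:square}, it suffices to show $\cU_n^{\cvx}(B)\lesssim\cO_n(B)$.

\emph{Classes of small diameter.} Let $\Delta$ be the diameter of $\cH$ in the supremum norm, which we may assume positive. Repeat one point $n$ times, and take for $h_0$ the midpoint of two functions that differ there by almost $\Delta$. This shows $\cO_n(B)\ge t/(2\sqrt n)-t^2/B$ for $0\le t\le\Delta/2$. With $t=\min\{\Delta/2,B/(4\sqrt n)\}$ we get
\begin{equation}\label{eq:dichotomy}
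\cO_n(B)\ge\min\Big\{\frac{\Delta^2}{4B},\frac B{16n}\Big\}.
\end{equation}
If $\cO_n(B)\ge\Delta^2/(4B)$, use Eqs.~\eqref{eq:upper} and \eqref{eq:ball} with $\epsilon=\Delta$. Since $H(\Delta)=0$, they give $\cU_n^{\cvx}(B)\le40\,\cO_n(B)$. Otherwise $B/n\le16\,\cO_n(B)$. It is therefore enough to prove $\cU_n^{\cvx}(B)\lesssim\cO_n(B)+B/n$.

\emph{Choice of a subgradient.} Let $\ell$ be convex and $P\in\cP(\ell,B)$. Let $s_-(x,y)$ and $s_+(x,y)$ be the left and right derivatives of $\ell(\cdot,y)$ at $h^*(x)$, with $s_-=-1$ if $h^*(x)=-1$ and $s_+=1$ if $h^*(x)=1$. The set $\mathcal S=\{s\in L_2(P):s_-\le s\le s_+\}$ is convex and weakly compact. For each $h\in\cH$, dominated convergence and the optimality of $h^*$ give
\[
\max_{s\in\mathcal S}P[s(h-h^*)]=\lim_{\lambda\downarrow0}\lambda^{-1}Pf_{h^*+\lambda(h-h^*)}\ge0 .
\]
The function $P[s(h-h^*)]$ is affine in each variable and weakly continuous in $s$. By the minimax theorem \cite{Fan}, a single $s\in\mathcal S$ satisfies $P[s(h-h^*)]\ge0$ for all $h\in\cH$.

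\emph{Decomposition of the loss.} Put $g_h=s(h-h^*)$ and $D_h=f_h-g_h$. Then $0\le D_h\le4$ and $PD_h\le Pf_h$, so
\[
Pg_h^2\le2Pf_h^2+8PD_h\le10BPf_h .
\]
Hence $Pf_h\ge Pg_h^2/(20B)+PD_h/2$, and
\[
Pf_h-2P_nf_h\le\Big[2(P-P_n)g_h-\frac{Pg_h^2}{20B}\Big]+\Big[\frac74(P-P_n)D_h-\frac14(P+P_n)D_h\Big].
\]
By Eq.~\eqref{eq:symm2}, the first bracket has expected supremum at most $8\,\E\sup_h[R_ng_h-P_ng_h^2/(160B)]$. This is at most $C(\cO_n(B)+B/n)$ by Lemma~\ref{lem:two}(a) and Eq.~\eqref{eq:scaling}.

By Eq.~\eqref{eq:symm1}, the second bracket has expected supremum at most $\frac72\E\sup_h[R_nD_h-P_nD_h/7]$. Given the sample, $D_h(X_i,Y_i)/2$ is a $1$-Lipschitz function of $h(X_i)$ with values in $[0,2]$. So Lemma~\ref{lem:two}(b) bounds this term by $C(\cO_n(1)+1/n)\le C(\cO_n(B)+B/n)$.
\end{proof}

\subsection{Proofs on explicit learning rates}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
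The first inequality follows from Lemma~\ref{lem:square} and Theorem~\ref{thm:main}. For the second we bound $\rho$ in Eq.~\eqref{eq:rho}, using Eq.~\eqref{eq:dichotomy}. If $\cO_n(B)\ge\Delta^2/(4B)$, then $H(\Delta)=0$ gives $\rho\le4\,\cO_n(B)$. Otherwise $Bk_B/n\asymp\epsilon_B^2/B\asymp\cO_n(B)$. In that case $\rho\lesssim\cO_n(B)+BH(\epsilon_B)/n$, and iterating Eq.~\eqref{eq:doubling} gives $H(\epsilon_B)\lesssim k_B\log(e+\epsilon_B^{-2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polylog}]
In this proof the constants may depend on the stated parameters. Put $L=\log(n/d)\ge1$, $r=\lceil L\rceil$ and $\epsilon^2=dL^{p-1}/n$. Then $\epsilon^2\ge1/n$ and $\log(1/\epsilon)\le L/2$. Fix a sample, and let $S\subseteq\cH$ be an $a$-separated subset of a ball of radius $\epsilon$, where $a\le2\epsilon$. By Lemma~\ref{lem:selfsim},
\[
\log|S|\le\frac1rH\Big(2\epsilon\Big(\frac a{8\epsilon}\Big)^r\Big)\lesssim dL^{p-1}\log^p\frac{8\epsilon}a .
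\]
Dudley's entropy integral \cite{BLM} gives $w_{\bx}(\epsilon)\lesssim\epsilon^2$, and Lemma~\ref{lem:offset} gives $\cO_n(B)\lesssim\epsilon^2$. Theorem~\ref{thm:convex} now yields the first claim.

The function $v\mapsto v\log(e+1/v)$ is increasing, so Corollary~\ref{cor:gap} gives $\Lambda_n(B)\lesssim dL^p/n$. Under the additional assumption, Theorem~\ref{thm:entropy} at the scale $(d/n)^{1/4}$ gives $dL^p/n\lesssim\cM_n^{\Lip}(B)$. Finally, write $\cO_n(B)=\theta dL^{p-1}/n$. If $\theta\le1$, Corollary~\ref{cor:gap} gives $\Lambda_n(B)\lesssim\theta\log(e/\theta)\,dL^p/n$. Hence $\theta$ is bounded away from zero, and Theorems~\ref{thm:main} and~\ref{thm:convex} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Here the constants may depend on $\cH$ and $B$. Put $\delta_n=(\log^2n/n)^{1/(p+2)}$, so that $H(\delta_n)\asymp n\delta_n^2$. Dudley's integral for $\widetilde\cH$ gives $\omega_n(\delta_n)\lesssim\delta_n^2$. Hence $\cO_n(B)\lesssim\Lambda_n(B)\lesssim\delta_n^2$, and $\epsilon_B\to0$ as $n\to\infty$.

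Fix $j$ such that $H(2^j\epsilon)\le H(\epsilon)/2$ for all small $\epsilon$. For large $n$, Eq.~\eqref{eq:doubling} gives $H(\epsilon_B)\le2jC_0k_B\lesssim n\epsilon_B^2$, which forces $\delta_n\lesssim\epsilon_B$. Thus $n\delta_n^2\lesssim k_B$. Since $n\delta_n^2\to\infty$, we obtain $\delta_n^2\lesssim\cO_n(B)$. Now apply Theorems~\ref{thm:main} and~\ref{thm:convex}.
\end{proof}

\section{Conclusions}\label{sec:concl}

This paper determines how far the learning rates of \cite{LDB} can be improved for bounded closed convex classes under the variance-expectation condition. For proper rules and the worst Lipschitz loss, the fixed point of their bound is optimal up to absolute constants, for each class and each sample size. The lower bound in terms of covering numbers holds for improper rules as well. For convex losses the optimal worst-case rate is the offset Rademacher complexity, which is smaller by at most a logarithmic factor, and by exactly one logarithm when the entropy has order $d\log^p(1/\epsilon)$. Empirical risk minimization attains both rates in expectation.

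\appendix
\numberwithin{theorem}{section}
\section{Lemmas}

All sets and function classes below are nonempty and bounded.

\begin{lemma}[Contraction with an offset \cite{MZ}]\label{lem:contraction}
Let $t(\theta)\in\R^n$ and $F(\theta)\in\R$ be bounded functions of a parameter $\theta$. If each $\phi_i$ is $a_i$-Lipschitz, and the $\zeta_i$ are independent, symmetric and integrable with $\E|\zeta_i|\ge a_i$, then
\[
\E\sup_\theta\Big[F+\sum_i\sigma_i\phi_i(t_i)\Big]\le\E\sup_\theta\Big[F+\sum_i\sigma_ia_it_i\Big]\le\E\sup_\theta\Big[F+\sum_i\zeta_it_i\Big].
\]
\end{lemma}

The second inequality follows from the first and Jensen's inequality, since $\zeta_i$ has the law of $\sigma_i|\zeta_i|$. We use it with Khintchine's bound $\E|\sigma_1+\dots+\sigma_N|\ge\sqrt N/2$.

\begin{lemma}[Symmetrization with an offset, cf.\ \cite{LRS}]\label{lem:symm}
For functions $\alpha_h,\beta_h$ indexed by $h$, and either choice of sign,
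\begin{equation}\label{eq:symm1}
\E\sup_h\big[\pm(P-P_n)\alpha_h-(P+P_n)\beta_h\big]\le2\,\E\sup_h\big[R_n\alpha_h-P_n\beta_h\big].
\end{equation}
If $|g_h|\le2$ and $A\ge1$, then
\begin{equation}\label{eq:symm2}
\E\sup_h\big[2(P-P_n)g_h-Pg_h^2/A\big]\le8\,\E\sup_h\big[R_ng_h-P_ng_h^2/(8A)\big].
\end{equation}
\end{lemma}

\begin{proof}
By Jensen's inequality, replace $P$ by the empirical measure $P_n'$ of an independent sample. Exchanging the $i$-th points of the two samples leaves $(P_n'+P_n)\beta_h$ unchanged. Introducing random signs and splitting the supremum gives Eq.~\eqref{eq:symm1}. For Eq.~\eqref{eq:symm2}, take $\alpha_h=2g_h-g_h^2/(2A)$ and $\beta_h=g_h^2/(2A)$. Then $\alpha_h$ is a $4$-Lipschitz function of $g_h$, and Lemma~\ref{lem:contraction} applies.
\end{proof}

\begin{lemma}[Finite unions]\label{lem:union}
Let $T=T_1\cup\dots\cup T_N\subseteq\R^n$ and $A>0$. Then
\begin{equation}\label{eq:union1}
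\E\sup_{t\in T}\big[R_nt-\|t\|_n^2/A\big]\le\max_j\E R_nT_j+\frac{4A\log N}n .
\end{equation}
If $\|t\|_n\le a$ for all $t\in T$, then
\begin{equation}\label{eq:union2}
\E R_nT\le\max_j\E R_nT_j+4a\sqrt{\frac{\log N}n}.
\end{equation}
\end{lemma}

\begin{proof}
Maurey's convex property $(\tau)$ \cite{Mau} states that every convex $\varphi:\R^n\to\R$ satisfies
\[
\E\exp\Big(\inf_y\big[\varphi(y)+|\sigma-y|^2/16\big]\Big)\cdot\E e^{-\varphi(\sigma)}\le1,
\]
where $|\cdot|$ is the Euclidean norm. Take $\varphi(y)=\lambda\sup_{t\in T_j}\langle y,t\rangle$ with $\lambda=1/(4A)$. The infimum is at least $\lambda nZ_j$, where $Z_j=\sup_{t\in T_j}[R_nt-\|t\|_n^2/A]$. By Jensen's inequality, $\E e^{\lambda nZ_j}\le e^{\lambda n\E R_nT_j}$. Summing over $j$ and applying Jensen's inequality again gives Eq.~\eqref{eq:union1}. Adding $a^2/A$ and optimizing over $A$ gives Eq.~\eqref{eq:union2}.
\end{proof}

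\begin{lemma}[Sudakov minoration for Rademacher processes \cite{Tal}]\label{lem:sudakov}
If $t_1,\dots,t_M\in[-2,2]^n$ satisfy $\|t_j-t_{j'}\|_n\ge a$ for $j\ne j'$, then
\[
\E\max_jR_nt_j\ge c\min\Big\{a\sqrt{\frac{\log M}n},\,a^2\Big\}.
\]
\end{lemma}

\begin{lemma}[From balls to offsets]\label{lem:offset}
Let $T\subseteq\R^n$ be convex with $0\in T$, and put $w=\E R_n\{t\in T:\|t\|_n\le\epsilon\}$. Then
\[
\E\sup_{t\in T}\big[R_nt-\|t\|_n^2/B\big]\le w+\frac{Bw^2}{4\epsilon^2}+\frac Bn .
\]
\end{lemma}

\begin{proof}
Let $Z=R_n\{t\in T:\|t\|_n\le\epsilon\}\ge0$. By convexity, $R_nt\le Z\max\{1,\|t\|_n/\epsilon\}$ on $T$. So the supremum is at most $Z+BZ^2/(4\epsilon^2)$. The Efron--Stein inequality \cite{BLM} gives $\operatorname{Var}Z\le4\epsilon^2/n$.
\end{proof}

\begin{lemma}[Iterated packings]\label{lem:selfsim}
Let $K$ be a convex subset of a seminormed space, and let $S\subseteq K$ be a finite $a$-separated set of diameter at most $D$, where $0<a\le D$. For every integer $r\ge1$, the set $K$ has a subset of $|S|^r$ points which is $\frac a2(\frac a{4D})^{r-1}$-separated.
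\end{lemma}

\begin{proof}
Put $\lambda=a/(4D)\le1/4$, and consider the points $\sum_{j=0}^{r-1}\lambda^jt_j\big/\sum_{j=0}^{r-1}\lambda^j$ with $t_j\in S$. If two sequences first differ at position $j$, the corresponding points are at distance greater than $\frac34\lambda^j(a-\frac43\lambda D)=\lambda^ja/2$.
\end{proof}

\end{document}
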